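\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Optimality of Superposition Coding for Broadcast Channels With Degraded Message Sets and Message Cognition, With and Without Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a three-receiver discrete memoryless broadcast channel with degraded message sets. Two receivers know each other's individual messages, while the third decodes only the common message and may act as an eavesdropper. Mansour, Schaefer and Boche stated single-letter capacity regions for this model without secrecy, with joint secrecy and with individual secrecy. The first formula is known to fail in general, and we show that the other two fail as well. We then identify a two-letter inequality between the cognizant receivers, called concordance, that governs the problem. It holds, for instance, when one of them is degraded with respect to the other. For concordant receivers we establish the capacity region with an arbitrary third receiver. We also establish both secrecy capacity regions when the two receivers are strictly more capable than the eavesdropper. The individual secrecy region can be strictly larger than the one stated earlier. Conversely, if a pair is not concordant, then all three formulas fail for some third receiver after a suitable common channel is mixed into both members of the pair. Finally, we determine exactly which acyclic combinations of degraded, less noisy and more capable relations guarantee each formula. For secrecy, this classification assumes that one legitimate receiver is more capable than the eavesdropper. For individual secrecy, it also assumes that the eavesdropper is less noisy than neither.
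\end{abstract}

\begin{IEEEkeywords}
broadcast channel, message cognition, superposition coding, channel comparison, joint secrecy, individual secrecy, capacity regions.
\end{IEEEkeywords}

\section{Introduction}
K\"orner and Marton \cite{KM} proved that superposition coding achieves the capacity region of the two-receiver broadcast channel (BC) with degraded message sets. Nair and El Gamal \cite{NEG} showed that this is false for three receivers when one of them wants the private message. The case where two receivers want it was examined by Nair and Wang \cite{NW}. They compared the superposition region with an outer bound that has one auxiliary variable for each of these receivers, listed the known cases of tightness, and solved a further example by symmetrization. Nair and Yazdanpanah \cite{NY} later showed that the two-letter superposition region can be strictly larger than the single-letter one. Message cognition at the two receivers was considered by Oechtering, Wigger and Timo \cite{OWT}, who solved several less noisy, more capable and deterministic classes. Cognition makes the problem harder even when these two receivers are ordered. Without it the stronger receiver can be ignored, but with it the stronger receiver may ask for a higher rate, so both remain active.

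The secrecy versions of the problem descend from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Chia and El Gamal \cite{CEG} studied two legitimate receivers and one eavesdropper, and found the secrecy capacity when both receivers are less noisy than the eavesdropper. With cognition, the messages may be protected jointly or individually. Both capacity regions were found for the less noisy class in \cite{ITW}. Chen, Koyluoglu and Sezgin \cite{CKS} treated individual secrecy without common messages, for weak, strong and deterministic eavesdroppers.

Mansour, Schaefer and Boche \cite{MSB} combined these models and stated three capacity theorems. Their Theorem~1 concerns all channels without secrecy. Their Theorem~5 concerns joint secrecy with one receiver more capable than the eavesdropper, and their Theorem~6 concerns individual secrecy with two such receivers. The converses replace a conditioning variable by its most favorable value. This changes the input distribution, so the resulting inequalities need not hold for one common distribution. Indeed, the example in \cite{NY} contradicts their Theorem~1, and Example~\ref{ex:false} below contradicts their Theorems~5 and~6. Their results for the less noisy class are not affected.

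In this paper we find out when these formulas hold. The main observation is that, under a two-letter inequality which we call concordance, one of the two auxiliary variables in the usual outer bound serves both receivers. This gives the capacity region with no assumption on the third receiver. It also extends both secrecy capacity regions from less noisy receivers to concordant, strictly more capable ones. For individual secrecy the region of \cite{MSB} has to be enlarged, and we solve a further class in which only one receiver need be more capable than the eavesdropper. We then prove that these hypotheses are sharp in two senses. Concordance is necessary if the formulas are to survive mixing both receivers with a common channel. Moreover, within the settings of our theorems, no other acyclic combination of the three classical channel orders suffices. We do not determine the capacity regions of general channels.

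Section~\ref{sec:ns} treats the model without secrecy. Section~\ref{sec:sec} introduces the secrecy criteria and the tools that they share. Sections~\ref{sec:joint} and~\ref{sec:ind} establish the joint and individual secrecy capacity regions, and Section~\ref{sec:nec} proves the two sharpness results.

\subsection*{Notation}
Alphabets are finite and logarithms are binary. We write $X^i=(X_1,\dots,X_i)$, $X_i^n=(X_i,\dots,X_n)$ and $[a]^+=\max\{a,0\}$. A Markov chain is written $U-V-X$. A receiver, its channel and its output share one letter, and $I_p(A)$ is the mutual information across the channel $A$ under the input law $p$. Auxiliary variables are always independent of the outputs given the input.

For a function $g$ of the input, $[g]$ is the noiseless channel with output $g$. The mixture $\sum_k w_kA_k$ selects $k$ with probability $w_k$, independently of the input, and delivers $k$ and the output of $A_k$. With the remaining probability it delivers an erasure. Mutual information with the output of a mixture is linear in the weights.

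\section{BC with Degraded Message Sets and Message Cognition}\label{sec:ns}
This section defines the model and the new channel comparison, and then establishes the capacity region without secrecy.

\subsection{System Model and Channel Comparison}
We consider a discrete memoryless BC with input $X\in\cX$ and outputs $Y_1,Y_2,Z$.

\begin{definition}
We write $A\succeq_d B$ if $B$ is stochastically degraded with respect to $A$. We write $A\succeq_\ell B$ (less noisy) if $I(V;A)\ge I(V;B)$ for all $(V,X)$, and $A\succeq_m B$ (more capable) if $I_p(A)\ge I_p(B)$ for all $p$. If the last inequality is also strict for some $p$, then $A$ is strictly more capable than $B$.
\end{definition}

Each of $\succeq_d,\succeq_\ell,\succeq_m$ implies the next. Now let $(X,X')$ have a law $\mu$ on $\cX^2$. Send $X$ through $A$ and $X'$ through $B$ with independent noise, and denote the mutual information between the two outputs by $\br{A}{B}_\mu$. This quantity is bilinear in mixture weights, and we extend it bilinearly to formal differences of channels.

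\begin{definition}
The receivers $Y_1$ and $Y_2$ are concordant if $\br{Y_1-Y_2}{Y_1-Y_2}_\mu\ge0$ for all $\mu$, that is,
\begin{equation}\label{eq:conc}
I(Y_1;Y_1')+I(Y_2;Y_2')\ \ge\ I(Y_1;Y_2')+I(Y_2;Y_1')
\end{equation}
for every law of $(X,X')$, where primes mark the second channel use.
\end{definition}

\begin{lemma}\label{lem:order}
(a) If $A\succeq_d B$ and $C\succeq_\ell D$, then $\br{A-B}{C-D}_\mu\ge0$ and $\br{C-D}{A-B}_\mu\ge0$ for all $\mu$.

(b) The receivers are concordant if one is degraded with respect to the other, or if $I(V;Y_2)\le\frac12I(V;Y_1)$ for all $(V,X)$.

(c) There is a pair with $Y_1\succeq_\ell Y_2$ that is not concordant.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:order}.
\end{IEEEproof}

Concordance does not require degradedness. The pair $Y_1=\mathrm{BEC}(0.9)$, $Y_2=\mathrm{BSC}(0.4)$ is not degraded, but it satisfies the second condition in (b) because $\mathrm{BEC}(0.96)\succeq_\ell\mathrm{BSC}(0.4)$ \cite[Ch.~5]{EGK}.

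\begin{definition}
A code of length $n$ maps independent uniform messages $M_c,M_0,M_1,M_2$ of rates $R_c,R_0,R_1,R_2$ to $X^n$, possibly using local randomness. Receiver $Y_1$ knows $M_2$ and decodes $(M_c,M_0,M_1)$. Receiver $Y_2$ knows $M_1$ and decodes $(M_c,M_0,M_2)$. Receiver $Z$ decodes $M_c$. The capacity region is the closure of the set of quadruples for which the average error probability can be made to vanish. Its points are called achievable.
\end{definition}

\subsection{Capacity Region}
Let $\cR$ be the region in \cite[Theorem~1]{MSB}. It consists of the nonnegative quadruples that satisfy, for some $(U,X)$ and for $j=1,2$,
\begin{equation}\label{eq:R}
R_c\le I(U;Z),\qquad R_0+R_j\le I(X;Y_j|U),\qquad R_c+R_0+R_j\le I(X;Y_j).
\end{equation}
By the support lemma \cite[App.~C]{EGK}, one can take $|\mathcal U|\le|\cX|+2$ without changing these mutual informations.

\begin{theorem}\label{th:ns}
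The capacity region is $\cR$ under each of the following conditions.
\begin{itemize}
\item[(C1)] $Y_1$ and $Y_2$ are concordant, and $Z$ is arbitrary.
\item[(C2)] One of $Y_1,Y_2$ is less noisy than both other receivers, and at least one of these two is degraded with respect to it.
\item[(C3)] $Y_1\succeq_\ell Z$ and $Y_2\succeq_\ell Z$.
\item[(C4)] $Z\succeq_\ell Y_1$ or $Z\succeq_\ell Y_2$.
\item[(C5)] $Z\succeq_m Y_1$ and $Z\succeq_m Y_2$.
\end{itemize}
\end{theorem}

We claim no novelty for (C3)--(C5), cf.\ \cite{NW,OWT}. They are included for the classification in Section~\ref{sec:nec}.

To prepare the converse, let $(W,X^n)$ be arbitrary. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $X,Y_j,Z$ be the symbols at time $T$. Define
\[
U_0=(T,W,Z_{T+1}^n),\qquad U_j=(U_0,Y_j^{T-1}),\qquad f_j(U)=I(X;Y_j|U)-I(X;Z|U),\qquad j=1,2.
\]
Summing the increments of $I(X^n;Y_j^i,Z_{i+1}^n|W)$ over $i$ gives the identity of Csisz\'ar and K\"orner \cite{CK}:
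\begin{equation}\label{eq:ck}
I(X^n;Y_j^n|W)-I(X^n;Z^n|W)=nf_j(U_j).
\end{equation}
For $k=0,1,2$ and every receiver $A$, the chain rule and $U_0-U_k-X-Z$ give
\begin{equation}\label{eq:std}
I(W;Z^n)\le nI(U_k;Z),\qquad I(X^n;Z^n|W)\ge nI(X;Z|U_k),\qquad I(X^n;A^n)\le nI(X;A).
\end{equation}
The difficulty is that \eqref{eq:ck} uses a different variable for each receiver. We call $U\in\{U_0,U_1,U_2\}$ \emph{admissible} if $f_j(U)\ge f_j(U_j)$ for both $j$.

\begin{lemma}\label{lem:adm}
Under (C1), at least one of $U_1,U_2$ is admissible. Under (C2), $U_2$ is admissible if the dominant receiver is $Y_1$, and $U_1$ is admissible if it is $Y_2$. Under (C3), $U_0$ is admissible.
\end{lemma}
\begin{IEEEproof}
For channels $A$ and $C$ let $g(A,C)=\frac1n\sum_iI(A^{i-1};C_i|W,Z_{i+1}^n)$. By the chain rule,
\begin{equation}\label{eq:fg}
f_j(U_k)=f_j(U_0)-g(Y_k,Y_j)+g(Y_k,Z),\qquad j,k\in\{1,2\}.
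\end{equation}
We claim that if $\br{A-B}{C-D}_\mu\ge0$ for all $\mu$, then
\begin{equation}\label{eq:hyb}
g(A,C)-g(A,D)-g(B,C)+g(B,D)\ge0.
\end{equation}
Fix $i$ and turn $B^{i-1}$ into $A^{i-1}$ one letter at a time, as is done for less noisy channels in \cite{NW2}. With $S_h=(W,Z_{i+1}^n,A^{h-1},B_{h+1}^{i-1})$, the $i$th summand in \eqref{eq:hyb} equals
\[
\sum_{h<i}\big[I(A_h;C_i|S_h)-I(A_h;D_i|S_h)-I(B_h;C_i|S_h)+I(B_h;D_i|S_h)\big].
\]
The variable $S_h$ contains no output at time $h$ or $i$. Each bracket is therefore an average of $\br{A-B}{C-D}_\mu$ over the conditional laws $\mu$ of $(X_h,X_i)$ given $S_h$. This proves \eqref{eq:hyb}.

Under (C1), \eqref{eq:fg} and \eqref{eq:hyb} give
\[
[f_1(U_2)-f_1(U_1)]+[f_2(U_1)-f_2(U_2)]=g(Y_1,Y_1)-g(Y_1,Y_2)-g(Y_2,Y_1)+g(Y_2,Y_2)\ge0.
\]
The terms $g(Y_k,Z)$ have cancelled, which is why $Z$ may be arbitrary. If the first bracket is nonnegative, then $U_2$ is admissible. Otherwise the second bracket is positive and $U_1$ is admissible.

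Under (C2) with $Y_1$ dominant, Lemma~\ref{lem:order}(a) gives $\br{Y_1-Y_2}{Y_1-Z}_\mu\ge0$. Then \eqref{eq:hyb} reads $f_1(U_2)\ge f_1(U_1)$. The other case is symmetric. Under (C3), $g(Y_j,Y_j)\ge g(Y_j,Z)$, so $f_j(U_0)\ge f_j(U_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ns}]
Achievability is standard superposition coding, with $M_c$ in the cloud center and $M=(M_0,M_1,M_2)$ in the satellite. It is the case $V=X$, $\rho_1=\rho_2=0$ of Lemma~\ref{lem:code} below.

For the converse put $W=M_c$. Up to $o(n)$ terms, Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_c\le I(W;Z^n),\qquad n(R_0+R_j)\le I(M;Y_j^n|W),\qquad n(R_c+R_0+R_j)\le I(W,M;Y_j^n).
\end{equation}
Adding the first two bounds and using \eqref{eq:ck}, we get $n(R_c+R_0+R_j)\le I(X^n;Z^n)+nf_j(U_j)+o(n)$. Under (C1)--(C3) choose an admissible $U$. Since $I(X;Z)+f_j(U)=I(U;Z)+I(X;Y_j|U)$, \eqref{eq:std} yields, up to $o(1)$,
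\begin{equation}\label{eq:split}
R_c\le I(U;Z),\qquad R_c+R_0+R_j\le\min\{I(X;Y_j),\ I(U;Z)+I(X;Y_j|U)\}.
\end{equation}
Under (C4), say $Z\succeq_\ell Y_2$, take $U=U_1$. Then \eqref{eq:split} holds for $j=1$ as before, and for $j=2$ because the minimum equals $I(X;Y_2)$. Under (C5), \eqref{eq:split} holds with $U=X$. The cardinality bound and compactness remove the $o(1)$ terms.

Finally write $R_c=\theta I(U;Z)$ with $\theta\in[0,1]$. Let $U'$ equal $U$ with probability $\theta$ and an erasure otherwise. Then $I(U';Z)=R_c$ and
\[
R_c+I(X;Y_j|U')=\theta\,[I(U;Z)+I(X;Y_j|U)]+(1-\theta)I(X;Y_j)\ge R_c+R_0+R_j.
\]
Hence \eqref{eq:R} holds with $U'$.
\end{IEEEproof}

\section{Secrecy in BC with Degraded Message Sets and Message Cognition}\label{sec:sec}
We now regard $Z$ as an eavesdropper and develop one code and one outer bound for both criteria.

\subsection{Secrecy Model and Criteria}
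The decoding requirements are unchanged. As in \cite{MSB}, we add one of two constraints.
\begin{enumerate}
\item \emph{Joint secrecy:} $I(M_0,M_1,M_2;Z^n)\to0$.
\item \emph{Individual secrecy:} $I(M_0,M_j;Z^n)\to0$ for $j=1,2$.
\end{enumerate}
These are strong secrecy constraints, although our converses use only that the leakage is $o(n)$. The main hypothesis on the channel is the following.
\begin{itemize}
\item[(S)] $Y_1\succeq_m Z$, and one of three conditions holds: (C1) together with $Y_2\succeq_m Z$; (C2); or (C3).
\end{itemize}
Given $U-V-X$, we always write $V_1=X$ and $V_2=V$. By the support lemma, we may take $|\mathcal U|\le|\cX|+4$ and $|\mathcal V|\le(|\cX|+4)(|\cX|+1)$ without changing the single-letter quantities below. All regions are thus compact.

\subsection{A Code and an Outer Bound}
The code is the layered wiretap code with indirect decoding used in \cite{CEG,MSB}.

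\begin{lemma}\label{lem:code}
Let $U-V-X$ and $\rho_1\ge\rho_2\ge0$ satisfy, for $j=1,2$,
\[
R_c<I(U;Z),\qquad R_0+R_j+\rho_j<I(V_j;Y_j|U),\qquad R_c+R_0+R_j+\rho_j<I(V_j;Y_j),
\]
where an inequality may be ignored if all message rates in it are zero. Then the quadruple is achievable. It is achievable with joint secrecy if $\rho_j>I(V_j;Z|U)$ for both $j$, and with individual secrecy if $\rho_j+\min\{R_1,R_2\}>I(V_j;Z|U)$ for both $j$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

\begin{lemma}\label{lem:outer}
Assume (S). Let $r=0$ under joint secrecy and $r=\min\{R_1,R_2\}$ under individual secrecy. For every achievable quadruple there is $U-V-X$ with $R_c\le I(U;Z)$ and, for $j=1,2$,
\begin{subequations}\label{eq:out}
\begin{align}
R_0+R_j&\le I(V_j;Y_j|U)-I(V_j;Z|U)+r,\label{eq:outa}\\
R_c+R_0+R_j&\le I(V_j;Y_j)-I(V_j;Z|U)+r,\label{eq:outb}\\
R_c+R_0+R_j&\le I(U;Z)+I(V_j;Y_j|U),\label{eq:outc}\\
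R_c+R_0+R_j&\le I(V_j;Y_j).\label{eq:outd}
\end{align}
\end{subequations}
Moreover, $V=X$ or $Y_1\succeq_\ell Z$.
\end{lemma}
\begin{IEEEproof}
Put $W=M_c$ and $M=(M_0,M_1,M_2)$. Since $H(W|Z^n)=o(n)$, each leakage remains $o(n)$ after conditioning on $W$. Under individual secrecy we have $I(M;Z^n|W)\le I(M_0,M_1;Z^n|W)+H(M_2)$, and likewise with the indices exchanged. So $I(M;Z^n|W)\le nr+o(n)$ under either criterion.

Let $n\Delta_j=I(M;Y_j^n|W)-I(M;Z^n|W)$. Applying \eqref{eq:ck} to $W$ and to $(W,M)$ gives
\begin{equation}\label{eq:delta}
\Delta_j=f_j(U_j)-f_j(M,U_j)=I(M;Y_j|U_j)-I(M;Z|U_j).
\end{equation}
From \eqref{eq:fano} we obtain, up to $o(1)$,
\begin{subequations}\label{eq:n}
\begin{align}
R_0+R_j&\le\Delta_j+r,\label{eq:na}\\
R_c+R_0+R_j&\le\tfrac1nI(W;Y_j^n)+\Delta_j+r,\label{eq:nb}\\
R_c+R_0+R_j&\le\tfrac1nI(W,M;Z^n)+\Delta_j,\label{eq:nc}\\
R_c+R_0+R_j&\le\tfrac1nI(W,M;Y_j^n).\label{eq:nd}
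\end{align}
\end{subequations}
Each $U\in\{U_0,U_1,U_2\}$ satisfies $R_c\le I(U;Z)+o(1)$.

\emph{Step 1.} Suppose that $Y_j\succeq_m Z$ and $f_j(U)\ge f_j(U_j)$. Then $f_j(M,U_j)\ge0$, so $\Delta_j\le f_j(U_j)\le f_j(U)$. By \eqref{eq:std}, the bounds \eqref{eq:na}, \eqref{eq:nc} and \eqref{eq:nd} imply \eqref{eq:outa}, \eqref{eq:outc} and \eqref{eq:outd} with $V_j=X$. The bound \eqref{eq:outb} follows from \eqref{eq:nb} and
\[
I(W;Y_j^n)+nf_j(U_j)=I(X^n;Y_j^n)-I(X^n;Z^n|W)\le n[I(X;Y_j)-I(X;Z|U)].
\]
If both receivers are more capable than $Z$, we take $V=X$ and an admissible $U$, and apply this step to both.

\emph{Step 2.} Otherwise (C2) holds with $Y_1$ dominant, so $Y_1\succeq_\ell Z$. Take $U=U_2$, which is admissible, and $V=(M,U_2)$. Step~1 covers $j=1$. For $j=2$, \eqref{eq:delta} gives $\Delta_2=I(V;Y_2|U)-I(V;Z|U)$. The chain rule gives
\[
I(W;Y_2^n)\le nI(U;Y_2),\qquad I(W,M;Z^n)\le nI(V;Z),\qquad I(W,M;Y_2^n)\le nI(V;Y_2).
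\]
Substitution in \eqref{eq:n} yields \eqref{eq:out}. In both cases compactness removes the $o(1)$ terms.
\end{IEEEproof}

\section{The Joint Secrecy Capacity Region}\label{sec:joint}
\subsection{Achievable Rate Region}
Let $\cR_J$ be the region in \cite[Theorem~5]{MSB}. It consists of the nonnegative quadruples that satisfy, for some $U-V-X$ and for $j=1,2$,
\begin{equation}\label{eq:RJ}
\begin{aligned}
R_c&\le I(U;Z),\\
R_0+R_j&\le I(V_j;Y_j|U)-I(V_j;Z|U),\\
R_c+R_0+R_j&\le I(V_j;Y_j)-I(V_j;Z|U).
\end{aligned}
\end{equation}

\begin{proposition}[\cite{MSB}]\label{pr:joint}
For every channel, $\cR_J$ is achievable with joint secrecy.
\end{proposition}
\begin{IEEEproof}
Lower each positive rate by $2\delta$, apply Lemma~\ref{lem:code} with $\rho_j=I(V_j;Z|U)+\delta$, and let $\delta\downarrow0$.
\end{IEEEproof}

\subsection{Secrecy Capacity for a Class of More Capable Channels}
\begin{theorem}\label{th:joint}
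The joint secrecy capacity region is $\cR_J$ if (S) holds, or if $Y_1\succeq_m Z\succeq_\ell Y_2$.
\end{theorem}
\begin{IEEEproof}
Under (S) the converse is Lemma~\ref{lem:outer} with $r=0$. In the other case take $U=V=U_1$ in the proof of that lemma. Step~1 covers $j=1$. By \eqref{eq:delta} we have $\Delta_2\le0$. Replacing $Y_2$ by the less noisy $Z$ one letter at a time gives
\[
I(W;Y_2^n)\le\sum_iI(W,Y_{2,i+1}^n;Y_{2i})\le\sum_iI(W,Z_{i+1}^n;Y_{2i})\le nI(U;Y_2).
\]
Thus \eqref{eq:na} and \eqref{eq:nb} imply \eqref{eq:RJ} for $j=2$ in the limit.
\end{IEEEproof}

For instance, let $Y_j=\mathrm{BEC}(e_j)$ and $Z=\mathrm{BSC}(p)$ with $4p(1-p)<e_1<e_2<h(p)$, where $h$ is the binary entropy. Then (S) holds, although neither receiver is less noisy than $Z$ \cite[Ch.~5]{EGK}. On the other hand, two more capable receivers alone are not enough.

\begin{example}\label{ex:false}
Let $X=(x_1,x_2,s)\in\mathbb F_2^3$ and
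\[
Y_j=\tfrac14\big([s]+[s+x_1]+[s+x_2]+[x_j]\big),\qquad Z=\tfrac18\big([x_1]+[x_2]\big).
\]
Both receivers are more capable than $Z$, since $I(X;Y_j)\ge\frac14H(X)\ge I(X;Z)$. With $R_1=R_2=0$, Theorems~5 and~6 of \cite{MSB} would each give
\[
R_0\le\tfrac12[f_1(U)+f_2(U)]=\tfrac14[H(s|U)+H(s+x_1|U)+H(s+x_2|U)]\le\tfrac34.
\]
Now send $(x_1,x_2,s)$ and then $(x_2,x_1,s')$, with four independent uniform bits. The two outputs of $Y_j$ are independent, so $Y_j$ obtains $2$ bits. The eavesdropper obtains $\frac12-\frac2{64}=\frac{15}{32}$ bits. Proposition~\ref{pr:joint}, applied to pairs of channel uses, achieves $R_0=\frac{49}{64}>\frac34$.
\end{example}

\section{The Individual Secrecy Capacity Region}\label{sec:ind}
Throughout this section $r=\min\{R_1,R_2\}$. We call the channel \emph{nondegenerate} if $Z$ is less noisy than neither $Y_1$ nor $Y_2$. By \cite{CK}, this means that each legitimate receiver alone has positive secrecy capacity.

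\subsection{Achievable Rate Region}
Let $\cR_I$ consist of the nonnegative quadruples that satisfy, for some $U-V-X$, some $t\in[0,r]$ and $j=1,2$,
\begin{subequations}\label{eq:RI}
\begin{align}
R_c+t&\le I(U;Z),\label{eq:RIa}\\
R_0+R_j-t+\rho_j&\le I(V_j;Y_j|U),\label{eq:RIb}\\
R_c+R_0+R_j+\rho_j&\le I(V_j;Y_j),\label{eq:RIc}
\end{align}
\end{subequations}
where $\rho_j=[I(V_j;Z|U)-r+t]^+$. The choice $V=X$, $t=0$ gives the region in \cite[Theorem~6]{MSB}. The parameter $t$ is the rate of a one-time pad carried by the cloud center, a device taken from \cite{CKS}.

\begin{proposition}\label{pr:ind}
If $Y_1\succeq_m Z$ and the channel is nondegenerate, then $\cR_I$ is achievable with individual secrecy.
\end{proposition}
\begin{IEEEproof}
We first make the inequalities strict. The hypotheses provide a pair $(V,X)$ with $I(V;Y_2)>I(V;Z)$. They also provide an input with $I(X;Y_1)>I(X;Z)$, which we pair with a constant $V$. Let a fair coin $U^\circ$ select one of these two pairs. Since $Y_1\succeq_m Z$, the resulting triple satisfies $I(V_j^\circ;Y_j|U^\circ)>I(V_j^\circ;Z|U^\circ)$ for both $j$.

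Given a point of $\cR_I$, use its triple with probability $1-\theta$ and the new triple with probability $\theta$. All selectors are included in both $U$ and $V$. Scale the rates and $t$ by $1-\theta$. The left sides of \eqref{eq:RIb} and \eqref{eq:RIc} are then at most $1-\theta$ times their old values plus $\theta I(V_j^\circ;Z|U^\circ)$. The right sides are at least $1-\theta$ times their old values plus $\theta I(V_j^\circ;Y_j|U^\circ)$. These inequalities thus become strict, and \eqref{eq:RIa} still holds. A further slight scaling makes \eqref{eq:RIa} strict unless $R_c+t=0$.

Lemma~\ref{lem:code}, with $\rho_j+\delta$ for small $\delta>0$, now gives individually secret codes of rates $(R_c+t,R_0,R_1-t,R_2-t)$. Split $M_j=(M_j',M_j'')$, where $M_j''$ has rate $t$. Use such a code with common message $(M_c,M_1''\oplus M_2'')$ and confidential messages $M_0,M_1',M_2'$. Receiver $j$ recovers $M_j''$ from its side information. Each $M_j''$ is independent of the inputs to this code and of $Z^n$, taken together. Hence $I(M_0,M_j;Z^n)=I(M_0,M_j';Z^n)\to0$. Letting $\theta\downarrow0$ completes the proof.
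\end{IEEEproof}

\subsection{Secrecy Capacity for a Class of More Capable Channels}
\begin{theorem}\label{th:ind}
If (S) holds and the channel is nondegenerate, then the individual secrecy capacity region is $\cR_I$.
\end{theorem}
\begin{IEEEproof}
Only the converse remains. Take $U,V,X$ from Lemma~\ref{lem:outer} and put $\zeta_j=I(V_j;Z|U)$, so that $\zeta_1\ge\zeta_2$. Choose
\[
t=\min\{[r-\zeta_2]^+,\ I(U;Z)-R_c\}.
\]
Then \eqref{eq:RIa} holds. The left side of \eqref{eq:RIb} is the larger of $R_0+R_j-t$ and $R_0+R_j+\zeta_j-r$. The second quantity is at most $I(V_j;Y_j|U)$ by \eqref{eq:outa}. If $t=I(U;Z)-R_c$, so is the first, by \eqref{eq:outc}. Otherwise $t\ge r-\zeta_j$, and the first does not exceed the second.

If $j=2$ or $V=X$, then $\rho_j=[\zeta_j-r]^+$, and \eqref{eq:RIc} follows from \eqref{eq:outb} and \eqref{eq:outd}. In the remaining case $j=1$ and $Y_1\succeq_\ell Z$. Then \eqref{eq:RIc} follows by adding \eqref{eq:RIa} and \eqref{eq:RIb}, since $I(U;Z)\le I(U;Y_1)$.
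\end{IEEEproof}

\begin{remark}
Under (C2), $Y_2$ need not be more capable than $Z$. Theorem~\ref{th:ind} therefore includes channels outside the scope of \cite[Theorem~6]{MSB}.
\end{remark}

\begin{example}
The parameter $t$ is needed even for identical receivers. Let $X=(x_1,x_2)\in\mathbb F_2^2$ and $x_3=x_1+x_2$. Take $Y_1=Y_2=\frac13([x_1]+[x_2]+[x_3])$ and $Z=\frac23[x_3]$. Then
\[
f_1(U)=\tfrac13[H(x_1|U)+H(x_2|U)-H(x_3|U)]\in[0,\tfrac23],
\]
and Theorem~\ref{th:ind} applies. A uniform $X=V$, with $U=x_3$ and $t=\frac13$, achieves $(R_c,R_0,R_1,R_2)=(0,0,1,\frac13)$. The region in \cite{MSB} requires $R_1\le f_1(U)+\min\{R_2,I(X;Z|U)\}$. At this point that forces $f_1(U)=\frac23$, hence $I(X;Z|U)=0$ and $R_1\le\frac23$, a contradiction.
\end{example}

\section{Necessity of the Channel Conditions}\label{sec:nec}
\subsection{Two Characterizations}
A \emph{common extension} of $(Y_1,Y_2)$ is a pair $\tilde Y_j=\varepsilon Y_j+(1-\varepsilon)F$, $j=1,2$, on an input alphabet $\cX\times\mathcal S$. Here $0<\varepsilon\le1$, $Y_j$ acts on the first coordinate, and $F$ is an arbitrary channel that is the same for both receivers.

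\begin{theorem}\label{th:iff}
For a pair $(Y_1,Y_2)$ the following are equivalent.
\begin{itemize}
\item[(a)] The pair is concordant.
\item[(b)] For every common extension and every $Z$, the capacity region is $\cR$.
\item[(c)] For every common extension and every $Z$ such that both $\tilde Y_j$ are strictly more capable than $Z$, the joint secrecy capacity region is $\cR_J$.
\item[(d)] For all channels as in (c), the individual secrecy capacity region is $\cR_I$.
\end{itemize}
\end{theorem}

A \emph{pattern} $\Pi$ is a triple of nested strict partial orders ${\succ_d}\subseteq{\succ_\ell}\subseteq{\succ_m}$ on $\{Y_1,Y_2,Z\}$. A channel \emph{obeys} $\Pi$ if $A\succ_o B$ implies $A\succeq_o B$ for each $o\in\{d,\ell,m\}$. We say that $\Pi$ \emph{contains} a hypothesis if it lists the relations in it. For this purpose (C1) is read as ``$Y_1\succ_dY_2$ or $Y_2\succ_dY_1$''.

\begin{theorem}\label{th:pat}
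(a) $\cR$ is the capacity region of every channel that obeys $\Pi$ if and only if $\Pi$ contains one of (C1)--(C5).

(b) Let $\Pi$ contain $Y_1\succ_mZ$. Then $\cR_J$ is the joint secrecy capacity region of every channel that obeys $\Pi$ if and only if $\Pi$ contains (S) or $Z\succ_\ell Y_2$. The same equivalence holds for $\cR_I$ and individual secrecy, among nondegenerate channels.
\end{theorem}

\subsection{Construction of Counterexamples}
As in \cite{NY}, we show that two channel uses can do better than one. We allow mixtures with arbitrary nonnegative weights, and extend $I_p$ and $\br{\cdot}{\cdot}_\mu$ by linearity. Division by a large constant turns such mixtures into channels.

\begin{definition}
A seed consists of mixtures $A_1,A_2,A_3$, numbers $\lambda_1,\lambda_2>0$ with sum $1$, a number $c>1$, and random variables $(U,X,X')$. Let $\mu$ be the law of $(X,X')$, let $\mu_u$ be its law given $U=u$, and put $G(p)=\lambda_1I_p(A_1)+\lambda_2I_p(A_2)-cI_p(A_3)$. We require that
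\begin{itemize}
\item[(i)] both marginals of $\mu$ maximize $I_p(A_3)$, and $\br{A_3}{A_3}_\mu=0$;
\item[(ii)] both marginals of every $\mu_u$ maximize $G$;
\item[(iii)] $\gamma:=\E\big[c\br{A_3}{A_3}_{\mu_U}-\lambda_1\br{A_1}{A_1}_{\mu_U}-\lambda_2\br{A_2}{A_2}_{\mu_U}\big]>0$.
\end{itemize}
\end{definition}

The channel of a seed is $(Y_1,Y_2,Z)=(A_1,A_2,A_3)/N$, where $N$ is at least each total weight. We write $\bX=(X,X')$, and $\bY_j,\bZ$ for the corresponding output pairs.

\begin{lemma}\label{lem:seed}
Suppose that the channel of a seed satisfies
\begin{equation}\label{eq:slack}
I(U;\bY_j)\ge I(U;\bZ),\qquad j=1,2.
\end{equation}
Then some achievable point lies outside $\cR$. If also $Y_1,Y_2\succeq_m Z$, then
\[
P=\tfrac12\big(I(U;\bZ),\,0,\,\Theta_1,\,\Theta_2\big),\qquad\Theta_j=I(\bX;\bY_j|U)-I(\bX;\bZ|U),
\]
is achievable with joint secrecy and lies outside $\cR_J$.
\end{lemma}
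\begin{IEEEproof}
Let $I^*=\max_pI_p(Z)$ and $G^*=\max_pG(p)$. For any auxiliary variable $\bar U$ we have $I(\bar U;Z)\le I^*-I(X;Z|\bar U)$. Hence every point of $\cR$ satisfies
\begin{equation}\label{eq:hp1}
cR_c+\textstyle\sum_j\lambda_j(R_0+R_j)\le cI^*+G^*/N.
\end{equation}
If $Y_2\succeq_mZ$, then \eqref{eq:RJ} implies $R_0+R_j\le f_j(\bar U)$ for both $j$. So every point of $\cR_J$ satisfies
\begin{equation}\label{eq:hp2}
(c-1)R_c+\textstyle\sum_j\lambda_j(R_0+R_j)\le(c-1)I^*+G^*/N.
\end{equation}
Under an input law $\nu$, the information across two uses of a channel $A$ is the sum of the two single-use informations minus $\br{A}{A}_\nu$. Conditions (i)--(iii) therefore give
\[
I(\bX;\bZ)=2I^*,\qquad\textstyle\sum_j\lambda_jI(\bX;\bY_j|U)-cI(\bX;\bZ|U)=2G^*/N+\gamma/N^2.
\]
Thus $\frac12(I(U;\bZ),0,I(\bX;\bY_1|U),I(\bX;\bY_2|U))$ violates \eqref{eq:hp1}, and $P$ violates \eqref{eq:hp2}, each by $\gamma/(2N^2)$. For more capable receivers, $\Theta_j\ge0$ by \eqref{eq:ck}. By \eqref{eq:slack}, the two points belong to the two-letter versions of $\cR$ and of $\cR_J$ with $V=\bX$, so they are achievable.
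\end{IEEEproof}

Two operations on seeds secure \eqref{eq:slack} and the required orders.

\emph{Operation 1 (an extra bit).} Append a bit $K$ to the input. Add $c\kappa[K]$ to $A_1$ and $A_2$, and add $\kappa[K]$ to $A_3$. Take $K,K'$ uniform and independent of each other and of $(U,X,X')$, and include them in $U$. The function $G$ is unchanged and all new brackets vanish, so the result is a seed. We choose $\kappa$ with $(c-1)\kappa\ge L_0\log|\cX|$, where $L_0$ is the total weight of the original $A_3$ and $\cX$ is the original alphabet.

\emph{Operation 2 (two shares).} Identify the current input alphabet with $\mathbb Z_q$ and append a coordinate $S\in\mathbb Z_q$. Put $\Gamma=[S]+[X+S]$. Add $w_k\Gamma$ to $A_k$ for $k=1,2,3$, where $w_k\ge0$ and
\begin{equation}\label{eq:w}
\lambda_1w_1+\lambda_2w_2\ge cw_3.
\end{equation}
Take $S,S'$ uniform and independent of each other and of $(U,X,X')$. Then $I_p(\Gamma)$ attains its maximum $2\log q$ at every marginal in (i) and (ii). Each of $S$ and $X+S$ is independent of $(U,X,X',S')$, and symmetrically for the second use, so all brackets involving $\Gamma$ vanish. By \eqref{eq:w}, the result is again a seed.

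Let $L$ bound the total weights before Operation~2. Since $I_p(\Gamma)\ge H(X,S)$, receiver $k$ is strictly more capable than receiver $l$ whenever $w_k\ge w_l+L+1$. We can therefore impose any linear more capable order in which $Z$ is not first: it suffices to take the largest weight large enough for \eqref{eq:w}.

Condition \eqref{eq:slack} holds after Operation~1 followed by any number of applications of Operation~2. To see this, regard the appended coordinates $S$ as noise. The channel from $(X,K)$ to $Z$ is then memoryless, and its share components carry no information. Hence
\begin{equation}\label{eq:K}
I(U;\bZ)\le\frac{2(\kappa+L_0\log|\cX|)}N\le\frac{2c\kappa}N\le I(K,K';\bY_j)\le I(U;\bY_j).
\end{equation}

\emph{Seed A.} Let $(B_1,B_2)$ be any pair that is not concordant, say $\br{B_1-B_2}{B_1-B_2}_\nu<0$. Set
\[
A_j=B_j+[X]\quad(j=1,2),\qquad\bar A=\tfrac12(A_1+A_2),\qquad A_3=\bar A/c,\qquad\lambda_1=\lambda_2=\tfrac12.
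\]
Then $G\equiv0$, so (ii) is automatic. By bilinearity,
\[
c\br{A_3}{A_3}_\nu-\tfrac12\br{A_1}{A_1}_\nu-\tfrac12\br{A_2}{A_2}_\nu=\big(\tfrac1c-1\big)\br{\bar A}{\bar A}_\nu-\tfrac14\br{B_1-B_2}{B_1-B_2}_\nu.
\]
Fix $c>1$ so close to $1$ that this is positive.

A maximizer $p$ of $I_p(\bar A)$ has full support. Indeed, mixing in an unused symbol with probability $\theta$ raises $H(X)$ by order $\theta\log(1/\theta)$, whereas by concavity it lowers $I_p(B_j)$ by at most $O(\theta)$. So $p\times p=\tau\nu+(1-\tau)\nu'$ for some $\tau>0$ and some law $\nu'$. With probability $\tau$, draw $(X,X')$ from $\nu$ and set $U=*$. Otherwise draw it from $\nu'$ and set $U=(X,X')$. Then (i) holds because $\mu=p\times p$, and (iii) holds because brackets vanish at point masses.

\emph{Seed B.} Let $X=(x_1,x_2,\sigma)\in\{\pm1\}^3$. Put $(y_1,y_2)=(x_1,x_2)$ if $\sigma=1$, and $(y_1,y_2)=(x_2,x_1)$ otherwise. With $\delta=10^{-3}$ and $a=10\delta$, set
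\[
A_1=[x_1]+a[x_2],\qquad A_2=a[x_2]+10[y_1]+10[y_2],\qquad A_3=[x_1],
\]
and take $\lambda_1=1-\delta$, $\lambda_2=\delta$, $c=1+\delta$. Then
\[
G=2\delta\,\{5[H(x_2)+H(y_1)+H(y_2)]-H(x_1)\}.
\]
A sign with mean $m$ and entropy $H$ satisfies $m^2/(2\ln2)\le1-H\le m^2$. Since $x_1=y_1+y_2-x_2$, the Cauchy--Schwarz inequality gives
\[
1-H(x_1)\le6\ln2\,[3-H(x_2)-H(y_1)-H(y_2)].
\]
As $6\ln2<5$, the uniform input maximizes $G$.

Let $U,x_1,x_2,\sigma,\sigma'$ be independent uniform signs, and put $x_1'=Ux_1$ and $x_2'=-Ux_2$. Then (i) and (ii) hold. Given $U$, the signs $y_k$ and $y_l'$ are unbiased, and
\[
\E[y_ky_l'\,|\,U]=\tfrac14\E[(x_1+x_2)(x_1'+x_2')\,|\,U]=0,
\]
so they are independent. Under each $\mu_u$ we thus have $\br{A_3}{A_3}=1$, $\br{A_1}{A_1}=1+a^2$ and $\br{A_2}{A_2}\le a^2+40a$. Hence $\gamma\ge2\delta-500\delta^2>0$, which is (iii).

\subsection{Proofs of the Characterizations}
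We first reduce individual secrecy to joint secrecy. The region $\cR_J$ and its two-letter version depend on the rates only through $R_c$, $R_0+R_1$ and $R_0+R_2$. If they differ, they therefore differ at a point with $\min\{R_1,R_2\}=0$. At such a point \eqref{eq:RI} reduces to \eqref{eq:RJ}. Since joint secrecy implies individual secrecy, each counterexample to $\cR_J$ below is also a counterexample to $\cR_I$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:iff}]
We have $\tilde Y_1-\tilde Y_2=\varepsilon(Y_1-Y_2)$, so common extensions of a concordant pair are concordant. Theorems~\ref{th:ns}--\ref{th:ind} show that (a) implies (b)--(d). If (a) fails, form Seed~A from $(Y_1,Y_2)$. Apply Operation~1, and then Operation~2 with $w_1=w_2=L+1$ and $w_3=0$. The legitimate receivers now form a common extension with $\varepsilon=1/N$, and both are strictly more capable than $Z$. By Lemma~\ref{lem:seed}, (b)--(d) all fail.
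\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:pat}]
Sufficiency follows from Theorems~\ref{th:ns}--\ref{th:ind}; for $\cR_I$, no nondegenerate channel obeys $Z\succ_\ell Y_2$. For necessity we use the following six patterns.
\begin{center}
\begin{tabular}{c|c|l}
&order $\succ_m$, strongest first&further relations\\\hline
E1&$Y_1,Y_2,Z$&$Y_1\succ_\ell Y_2$,\ \ $Y_1\succ_\ell Z$\\
E2&$Y_1,Z,Y_2$&$Y_1\succ_\ell Y_2$,\ \ $Y_1\succ_\ell Z$\\
E3&$Y_1,Y_2,Z$&$Y_1\succ_dZ$\\
E4&$Y_1,Z,Y_2$&$Y_1\succ_dZ$\\
E5&$Y_2,Y_1,Z$&$Y_1\succ_dZ$\\
E6&$Y_1,Z,Y_2$&$Y_1\succ_dY_2$
\end{tabular}
\end{center}

\emph{1. Reduction to the table.} Suppose that $\Pi$ contains none of (C1)--(C5). Then no relation $\succ_\ell$ starts at $Z$. If such relations started at both $Y_1$ and $Y_2$, transitivity would give (C3). After exchanging indices if necessary, all of them start at $Y_1$. We may also assume that $Z\not\succ_mY_1$. This follows from acyclicity if $Y_1\succ_\ell Z$, and from the absence of (C5) if $Y_1\succ_\ell Y_2$. If there is no relation $\succ_\ell$, the absence of (C5) lets us arrange it by exchanging indices. Now if $Y_1\succ_\ell Y_2$, then (C1) and (C2) exclude every relation $\succ_d$, so $\Pi$ is contained in E1 or E2. Otherwise $\Pi$ is contained in E3, E4 or E5.

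For (b), suppose that $\Pi$ contains $Y_1\succ_mZ$, but neither (S) nor $Z\succ_\ell Y_2$. If $Y_2\succ_mZ$, the preceding argument places $\Pi$ in E1, E3 or E5, up to exchanging indices. Otherwise $\succ_m$ is contained in the order $Y_1,Z,Y_2$, and the absence of (C2) places $\Pi$ in E2, E4 or E6.

\emph{2. Counterexamples from the seeds.} For E1 and E2, start with Seed~A for the pair in Lemma~\ref{lem:order}(c). Here $A_1$ is less noisy than $A_2$, hence also than $A_3$. For E3--E5, start with Seed~B. Here $A_1-A_3$ has nonnegative weights, so $Z$ is obtained from $Y_1$ by erasures. Apply Operation~1, and use Operation~2 to impose the listed order. The further relations persist, because the dominant receiver gains at least as much of each new component. By Lemma~\ref{lem:seed}, $\cR$ fails for E1--E5, which proves (a). The lemma also shows that $\cR_J$ fails for E1, E3 and E5, with either numbering of the legitimate receivers.

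\emph{3. Removing a component.} Consider a seed that satisfies \eqref{eq:K} and has $Y_1,Y_2\succeq_mZ$. Suppose that $A_2=B+F$ and $A_3=B'+F$, where $B$ contains $c\kappa[K]$. Let $V$ be a function of $(U,\bX)$ that contains $U$ and has two properties:
\begin{itemize}
\item in both uses, the components of $B$ and $B'$ depend on the input only through $V$;
\item given $U$, the outputs of any two components of $F$, one from each use, are jointly independent of $V$.
\end{itemize}
Replace $Y_2$ by its degraded version $Y_2^\circ=B/N$. This can only shrink $\cR_J$, so the point $P$ of Lemma~\ref{lem:seed} remains outside it. Conditioning on the selected components, the two properties give
\[
I(V;\bY_2^\circ|U)=I(V;\bY_2|U),\qquad I(\bX;\bY_2|V)=I(\bX;\bZ|V).
\]
Hence $I(V;\bY_2^\circ|U)-I(V;\bZ|U)=\Theta_2$. Also, \eqref{eq:K} holds for $Y_2^\circ$. With this $V$, the point $P$ lies in the two-letter version of $\cR_J$ for $(Y_1,Y_2^\circ,Z)$, so $\cR_J$ fails for that channel.

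\emph{4. The patterns E2, E4 and E6.} For E2 and E4, take the seeds built in part~2 for E1 and E3. Apply Operation~2 once more, with $w_2=w_3=L+1$ and $w_1$ large. Use part~3 with $F=w_3\Gamma$ for the new shares, and with $V$ consisting of $U$ and the two inputs before this last operation. The resulting channels have the order $Y_1,Z,Y_2^\circ$ and keep their further relations.

For E6, take Seed~B with the indices of $A_1,A_2$ and of $\lambda_1,\lambda_2$ exchanged. Apply Operation~1, and then Operation~2 with $w_2=w_3=L+1$ and $w_1$ large. Then $Y_1\succeq_mZ$ and $Y_2\succeq_dZ$. Use part~3 with
\[
F=[x_1]+w_3\Gamma,\qquad B=a[x_2]+c\kappa[K],\qquad B'=\kappa[K],\qquad V=(U,x_2,x_2').
\]
The second property holds because $(x_1,x_1')$ and $(x_2,x_2')$ are independent given $U$. Since $A_1-B$ has nonnegative weights, $Y_1\succeq_dY_2^\circ$, and the more capable order is $Y_1,Z,Y_2^\circ$.

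Finally, all these counterexamples to $\cR_J$ are nondegenerate. Receiver $Y_1$ is strictly more capable than $Z$, and if $Z$ were less noisy than the second receiver, Theorem~\ref{th:joint} would apply. This proves (b) for $\cR_I$ as well.
\end{IEEEproof}

\section{Conclusion}
The three capacity formulas of \cite{MSB} do not hold under their stated hypotheses. For concordant receivers, the first holds with any third receiver, and the second holds when both are more capable than the eavesdropper. The third holds for nondegenerate channels of the latter class once a one-time pad is allowed in the cloud center. Concordance is exactly the condition under which these conclusions persist for all common extensions, and Theorem~\ref{th:pat} lists what acyclic combinations of the classical orders guarantee in these settings. The capacity regions of the counterexamples, and strong individual secrecy for degenerate channels, are not settled here.

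\appendices
\section{Proof of Lemma~\ref{lem:order}}\label{app:order}
(a) Generate $B$ from $A$. Then $\br{A-B}{C-D}_\mu=I(A;C'|B)-I(A;D'|B)$. Given $B$, we have the chain $A-X'-(C',D')$, so this is nonnegative. Exchanging the coordinates of $\mu$ gives the second inequality.

(b) The degraded case follows from (a). In the other case, each term on the right of \eqref{eq:conc} is at most $\frac12I(Y_1;Y_1')$.

(c) Let $X=(x_1,x_2)\in\mathbb F_2^2$, $Y_1=\frac23[X]$ and $Y_2=\frac13([x_1]+[x_2]+[x_1+x_2])$. For $X'=X$ uniform, the left side of \eqref{eq:conc} is $\frac89+\frac39$ and the right side is $\frac{12}9$. So the pair is not concordant.

To prove $Y_1\succeq_\ell Y_2$, it suffices to show that $I_p(Y_1)-I_p(Y_2)$ is concave in $p$. Take $p$ of full support and a direction $(p_xu_x)_x$ with $\E_pu=0$. The level sets of the three linear forms are the six two-element subsets of $\mathbb F_2^2$. Up to a positive factor, the second derivative is therefore
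\begin{align*}
-2\E_pu^2+\sum_{\{x,y\}}\frac{(p_xu_x+p_yu_y)^2}{p_x+p_y}
&=\E_pu^2-\sum_{\{x,y\}}\frac{p_xp_y(u_x-u_y)^2}{p_x+p_y}\\
&\le\E_pu^2-\sum_{\{x,y\}}p_xp_y(u_x-u_y)^2=0.
\end{align*}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\emph{1. Codebook and encoder.} Let $Q$ denote the joint law of the single-letter variables, and write $m=(m_0,m_1,m_2)$. Draw $u^n(m_c)$ i.i.d.\ from $Q(u)$. Superimpose $v^n(m_c,m,l)$ according to $Q(v|u)$, and then $x^n(m_c,m,l,k)$ according to $Q(x|v)$. The indices $l$ and $k$ have rates $\rho_2$ and $\rho_1-\rho_2$, and the encoder chooses them uniformly.

\emph{2. Reliability.} Receiver $Z$ decodes $u^n$. Receiver $j$ fixes the message that it knows. It looks for the unique $(m_c,m_0,m_j)$ for which $u^n$ and some associated $V_j$-codeword are jointly typical with its output. By the packing lemma \cite[Lemma~3.1]{EGK}, the second inequality of Lemma~\ref{lem:code} controls errors with the correct $m_c$, and the third controls errors with a wrong $m_c$. If all message rates in an inequality are zero, the corresponding error event is empty.

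\emph{3. Secrecy.} We use the resolvability estimate of \cite{HK}, with two layers. Fix $(m_c,m)$ and let $P$ be the law of $Z^n$ for the given codebook. Condition on the transmitted words $u^n,v^n,x^n$ and average over all other codewords. The mean of $P(z^n)$ is at most
\[
Q^n(z^n|u^n)+2^{-n\rho_2}Q^n(z^n|v^n)+2^{-n\rho_1}Q^n(z^n|x^n).
\]
Jensen's inequality gives
\[
\E\,D\big(P\,\|\,Q^n(\cdot|U^n)\big)\le\E\log\Big(1+2^{-n\rho_2}\frac{Q^n(Z^n|V^n)}{Q^n(Z^n|U^n)}+2^{-n\rho_1}\frac{Q^n(Z^n|X^n)}{Q^n(Z^n|U^n)}\Big),
\]
where the letters on the right are i.i.d.\ with law $Q$. Suppose that $\rho_j>I(V_j;Z|U)$ for both $j$. By Hoeffding's inequality, the last two terms in the logarithm are exponentially small outside an event of exponentially small probability. On that event the logarithm is $O(n)$. The bound thus tends to zero. It dominates the codebook average of $I(M;Z^n|M_c)\ge I(M;Z^n)$, which proves joint secrecy.

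For individual secrecy, fix only $(m_c,m_0,m_1)$. Then $(m_2,l)$ takes the role of $l$, so the same bound holds with $\rho_j+R_2$ in place of $\rho_j$. Hence the average of $I(M_0,M_1;Z^n)$ vanishes, and by symmetry so does that of $I(M_0,M_2;Z^n)$. In each case we select a codebook for which the sum of the error probability and the required leakages is at most its mean.

\end{document}
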